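# Block-Coordinate Cutting-Plane Optimization for Structural SVMs

Claude

*Autonomous unpublished manuscript*

## Abstract

We propose a randomized block-coordinate cutting-plane algorithm that trains structural support vector machines (SVMs) using only the maximization oracle. With $n$ examples and $\kappa=R^2/(\lambda\varepsilon)$, it reaches accuracy $\varepsilon$ in $\tilde O(\sqrt{n\kappa}+\Gamma)$ oracle calls, where $\Gamma\le\kappa$ is determined by the Kolmogorov widths of the feature set. We also show that, for every feature set, $\Gamma$ is the worst-case complexity of a *single* example, up to logarithms. The cost of the geometry is therefore paid once for the whole data set. When the features are a sum over factors with at most $q$ states, as in Markov networks and matchings, the bound becomes $\tilde O\big(\bar R\sqrt{nq/(\lambda\varepsilon)}\big)$, where $\bar R$ is the sum of the factor norms. This holds for any graph, dimension and loss, and it is optimal for the class of factored models.

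## 1 Introduction

Structural SVMs (Taskar et al., 2003; Tsochantaridis et al., 2005) are widely applicable because training them only requires finding a highest-scoring output. This *maximization oracle* is usually the expensive part of training. The block-coordinate Frank-Wolfe (BCFW) algorithm of Lacoste-Julien et al. (2013) calls it $O(1/\varepsilon)$ times. Dimension-free rates of order $1/\sqrt\varepsilon$ are known (Zhang et al., 2011; Pillutla et al., 2018), but they rely on stronger oracles such as marginal inference, which is #P-hard for matchings and associative Markov networks. The $1/\varepsilon$ rate cannot be improved for arbitrary features. This leaves open which features make it necessary, and whether those of structured prediction are among them.

To answer this question, we consider the center-of-gravity method under a Gaussian measure. Suppose that all features lie within distance $\rho$ of an unknown $k$-dimensional subspace. We show that the method then needs $\tilde O(k+\rho^2/(\lambda\varepsilon))$ iterations. We call the best such value $\Gamma$, and prove a matching lower bound for every feature set.

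Like other batch solvers, this method decodes all $n$ examples in each iteration, for a total of about $n\Gamma$ calls. Our main result is a block-coordinate version that needs only $\tilde O(\Gamma+\sqrt{n\kappa})$ calls. The second term is what one needs in high dimension even with an exact proximal oracle for each example (Woodworth & Srebro, 2016). The result has several consequences:

- For $n\le\kappa$, the bound is never worse than that of BCFW, up to logarithms. It is *optimal for every feature set* with $\Gamma\ge\sqrt{n\kappa}$.
- Every factored model can be trained at the *accelerated* $1/\sqrt\varepsilon$ rate without computing marginals.
- The guarantee holds with *kernels* and with *approximate* decoding.

All of our bounds count oracle calls. The remaining work consists of integrals against explicit log-concave densities, which we treat as exact.

## 2 Structural Support Vector Machines

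Example $i\in[n]$ has a finite set of labelings $\mathcal Y_i$. A labeling $y$ has a loss $L_i(y)$ and a difference feature vector $\psi_i(y)\in\mathbb R^d$, with $\|\psi_i(y)\|\le R$. Training means minimizing

$$P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^nH_i(w),\qquad H_i(w):=\max_{y\in\mathcal Y_i}\ L_i(y)-\langle w,\psi_i(y)\rangle .\tag{1}$$

We write $w^*$ for the minimizer and $P^*:=P(w^*)$. Throughout, $\kappa:=R^2/(\lambda\varepsilon)\ge2$ and $\Lambda:=2+\log\kappa$. The notation $\tilde O$ hides logarithmic factors.

**Loss-Augmented Decoding.** Given $i$ and $w$, the maximization oracle returns a maximizer $y$ in (1), together with $L_i(y)$ and $\psi_i(y)$. A *$\delta$-approximate* oracle may return a labeling whose score is up to $\delta$ below the maximum. We take the oracle to be deterministic.

**The Width Constant.** Let $\Psi:=\{\psi_i(y):i\in[n],\,y\in\mathcal Y_i\}$. Its Kolmogorov widths and its *width constant* are

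$$\rho_k(\Psi):=\min_{\dim V\le k}\ \max_{\psi\in\Psi}\operatorname{dist}(\psi,V),\qquad \Gamma:=\min_{k\ge0}\Big(k+\frac{\rho_k(\Psi)^2}{\lambda\varepsilon}\Big),\tag{2}$$

where $V$ ranges over linear subspaces. Taking $k=0$ and $k=d$ shows that $\Gamma\le\min\{\kappa,d\}$. Our algorithms receive a number $G\ge\max\{1,\Gamma\}$. They know neither $k$ nor $V$.

**Factored Models.** We call a model *$q$-factored* if $\psi_i(y)=\sum_c\psi_{i,c}(y_c)$, where the state $y_c$ of each factor $c$ takes at most $q$ values. The factors may overlap, the set $\mathcal Y_i$ of allowed joint states is arbitrary, and the loss need not decompose. Binary pairwise Markov networks have $q=4$ on any graph. For bipartite matchings, $q$ is one plus the number of possible partners of a node. We put

$$\bar R:=\max_i\sum_c\max_{b}\|\psi_{i,c}(b)\|,\qquad\bar\kappa:=\bar R^2/(\lambda\varepsilon).$$

Thus $\bar R$ is the bound on the feature norms given by the triangle inequality. It can exceed the smallest valid $R$ considerably when the factors have nearly orthogonal features.

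## 3 Cutting Planes under a Gaussian Measure

The center-of-gravity method (Levin, 1965; Newman, 1965) queries the centroid of a convex body and discards a halfspace. Its cost grows with $d$, because the body must shrink in every direction. We replace the body by a Gaussian measure, and we penalize the halfspace instead of discarding it.

For a density $\pi$ and a function $f$, let $\pi[f]$ be the density proportional to $\pi e^{-f}$, and let

$$\Phi_\pi(f):=-\log\mathbb E_\pi e^{-f}.$$

We call $\pi$ *$\mu$-regular* if $\pi=\mathcal N(w_0,I/\mu)[f]$ for some $w_0$ and some convex Lipschitz $f$. Two lemmas drive the analysis (proofs in Appendix A). The first is a form of Grünbaum's (1960) inequality: a central cut makes constant progress.

**Lemma 1.** *If $\pi$ is $\mu$-regular and $g$ is concave and Lipschitz with $\mathbb E_\pi g\ge1$, then $\Phi_\pi(g_+)\ge1/4$.*

The second lemma limits the total progress. Near any point there is a Gaussian that hardly fluctuates along any of the cuts, and its relative entropy grows by only $1/32$ per cut.

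**Lemma 2.** *Let $g_1,\dots,g_T$ have norm at most $R$ and lie within distance $\rho$ of a subspace of dimension at most $k$. Let $\sigma>0$ satisfy $\nu:=\mu\sigma^2\ge32\rho^2$. For any $w_0$ and $w^*$ there is a Gaussian $Q$, with mean $w^*$ and covariance at most $I/\mu$, such that $\mathbb E_{v\sim Q}\langle \pm g_t,v-w^*\rangle_+\le\sigma/2$ for all $t$, and*

$$\mathrm{KL}\big(Q\,\|\,\mathcal N(w_0,I/\mu)\big)\le\frac\mu2\|w_0-w^*\|^2+\frac k2\log\Big(1+\frac{32R^2}\nu\Big)+\frac T{32}.$$

## 4 Cutting Planes for Structural SVMs

Both of our solvers run in epochs $j=1,\dots,J:=\lceil\log_2\kappa\rceil$, with target accuracies $\varepsilon_j:=2^{J-j}\varepsilon$. The first epoch starts at $0$, and each later epoch starts at the previous output. Since each $H_i$ is $R$-Lipschitz,

$$P(0)-P^*\le R^2/(2\lambda)\le2\varepsilon_1 .$$

It therefore suffices that epoch $j$ reduce the error from $2\varepsilon_j$ to $\varepsilon_j$.

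> **Algorithm 1: Batch cutting planes (epoch $j$, starting at $w_0$)**
>
> Let $N:=\lceil2^{17}\Lambda G\rceil$, $\ \mu:=2^{13}\lambda G/\varepsilon_j$ and $\pi_0:=\mathcal N(w_0,I/\mu)$.
>
> For $t=1,\dots,N$:
> 1. Let $w_t$ be the mean of $\pi_{t-1}$.
> 2. Decode every example at $w_t$, and let $\bar\psi_t$ be the average of the returned features.
> 3. Let $f_t(v):=\big(1+\langle\lambda w_t-\bar\psi_t,\,v-w_t\rangle/\varepsilon_j\big)_+$ and $\pi_t:=\pi_{t-1}[f_t]$.
>
> Return the $w_t$ with the smallest objective.

**Convergence.** Comparing the two lemmas gives the following rate (proof in Appendix B).

**Theorem 1.** *Algorithm 1 finds $w$ with $P(w)-P^*\le\varepsilon$ in $O(G\log^2\kappa)$ iterations, each of which makes $n$ oracle calls.*

## 5 Faster Block-Coordinate Cutting Planes

A cut from a single example says little about the location of $w^*$, because the other examples may pull the opposite way. Stochastic primal-dual methods handle this disagreement with about $\sqrt{n\kappa}$ proximal steps. However, solving each proximal step by its own run of a cutting-plane method would multiply the two costs.

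Our main contribution is to let all the steps share one measure. Algorithm 2 visits one example at a time. It keeps a vector $\beta_i$ for each example, which corrects for the direction in which that example has been pulling. Write $r(v):=\frac\lambda2\|v\|^2$.

> **Algorithm 2: Block-coordinate cutting planes (epoch $j$, starting at $w_0$)**
>
> Let $N:=\lceil12\sqrt{n\kappa}+2^{18}\Lambda G\rceil$, $\ \eta:=8\Lambda/\varepsilon_j$, $\ \mu:=\lambda\eta N/4$ and $a:=\lambda N/16$.
>
> Let $\pi_0:=\mathcal N(w_0,I/\mu)$ and $\beta_1=\dots=\beta_n:=0$.
>
> For $t=1,\dots,N$:
> 1. Let $x_t$ be the mean of $\pi_{t-1}$, and let $\bar\beta:=\frac1n\sum_i\beta_i$.
> 2. Let $\ell_t(v):=r(x_t)+\langle\lambda x_t,v-x_t\rangle+\langle\bar\beta,v\rangle$ and $\pi_t':=\pi_{t-1}[\eta\ell_t]$. Let $w_t$ be the mean of $\pi'_t$.
> 3. Pick $i_t\in[n]$ uniformly at random, and let $(m_t,u_t):=\mathrm{Visit}(\pi_t',i_t,\beta_{i_t})$.
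> 4. Let $\pi_t:=\pi_t'[\eta m_t]$.
> 5. Replace $\beta_{i_t}$ by the projection of $\beta_{i_t}+a(w_t-u_t)$ onto the ball of radius $R$.
>
> Return $\bar w:=\frac1N\sum_{t=1}^Nw_t$.

A visit builds a piecewise-linear lower model $m$ of $H_i-\langle\beta,\cdot\rangle$. The *cut* of a labeling $y$ is the affine function $v\mapsto L_i(y)-\langle v,\psi_i(y)+\beta\rangle$. The weight $\theta$ of the model rises gradually from $0$ to $\eta$. The oracle is called only when the model predicts a value well below the incumbent value $U$.

> **Algorithm 3: $\mathrm{Visit}(\pi,i,\beta)$**
>
> Let $u$ be the mean of $\pi$. Decode example $i$ at $u$, and let $m$ be the resulting cut. Let $U:=m(u)$ and $\theta:=0$.
>
> Write $E_\theta:=\mathbb E_{\pi[\theta m]}\,m$ for the current $m$. While $\theta<\eta$:
> - If $\theta(U-E_\theta)<2$, raise $\theta$ until $\theta(U-E_\theta)=2$ or $\theta=\eta$.
> - Otherwise, let $E:=E_\theta$ and let $z$ be the mean of $\pi[\theta m]$. Decode at $z$, and replace $m$ by its maximum with the new cut. If now $m(z)\le E+1/\theta$, set $u:=z$ and $U:=m(z)$.
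>
> Return $(m,u)$.

**Convergence Results.** A single visit can be long. However, each further call within it either cuts away mass or lowers $U$, and both events raise the same potential by a constant. The part of this potential that is not needed to guarantee the accuracy of $\bar w$ pays for the calls. Since $\bar w$ cannot be better than optimal, the total number of calls is bounded. This gives our main theorem (proof in Appendix C).

**Theorem 2.** *Algorithm 2 finds $w$ with $\mathbb E[P(w)]-P^*\le\varepsilon$, and its expected number of oracle calls is*

$$O\big(\sqrt{n\kappa}\,\log^2\kappa+G\log^3\kappa\big).$$

*The same holds with a $\delta$-approximate oracle for any $\delta\le\varepsilon/8$.*

**Application to Factored Models.** The features of a $q$-factored model lie in an ellipsoid whose squared semi-axes sum to at most $nq\bar R^2$. This implies $\Gamma\le2\sqrt{nq\bar\kappa}$ (Lemma A.1). Applying Theorem 2 with $R=\bar R$ and $G=2\sqrt{nq\bar\kappa}$ gives the following.

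**Theorem 3.** *Every $q$-factored structural SVM can be trained to expected accuracy $\varepsilon$ with an expected number of*

$$O\Big(\bar R\sqrt{\frac{nq}{\lambda\varepsilon}}\ \log^3\bar\kappa\Big)$$

*calls to the maximization oracle.*

For the common choice $\lambda=1/n$, this is $\tilde O(\bar R\sqrt{q/\varepsilon})$ passes through the data, compared with $O(R^2/\varepsilon)$ for BCFW.

**Examples with Separate Geometries.** Let $\Psi_i$ be the feature set of example $i$, and let

$$\Gamma_1:=\min_k\Big(k+\frac{\max_i\rho_k(\Psi_i)^2}{n\lambda\varepsilon}\Big).$$

This is the width constant of one example with regularization $n\lambda$. Taking the sum of the $n$ approximating subspaces gives $\Gamma\le n\Gamma_1$. Hence $\tilde O(n\Gamma_1+\sqrt{n\kappa})$ calls suffice. Apart from the second term, the coupled problem costs no more than $n$ separate ones.

**Kernels.** By induction, each measure in our algorithms is the product of a measure on the span of the returned features and a centered Gaussian on the orthogonal complement. The algorithms therefore need only inner products, and the output has at most as many support vectors as there were oracle calls.

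## 6 Lower Bounds

We consider arbitrary randomized algorithms that learn about the labelings only through the oracle. A family of problems *requires $T$ calls* if every algorithm with expected error at most $\varepsilon$ on all of its members makes at least $T$ calls in expectation on one of them. The following theorem is proved in Appendix D.

**Theorem 4.** *Fix $n$, $\lambda$ and $\varepsilon$.*

*(a) For every finite set $\Psi$, the problems with features in $\Psi\cup-\Psi\cup\{0\}$ require $(\Gamma-64)/260$ calls.*

*(b) If the examples take their features from $n$ mutually orthogonal copies of this set, then $n(\Gamma_1-64)/260$ calls are required.*

*(c) If $q\ge3$ and $\bar\kappa\ge32nq$, then $q$-factored models require $\sqrt{nq\bar\kappa}/128$ calls. This holds even if the factor features are known and the loss is a multiple of the Hamming distance.*

Symmetrizing $\Psi$ does not change its widths. So, up to logarithms, Theorem 1 is optimal for every feature set when $n=1$, and Theorem 2 is optimal whenever $\Gamma\ge\sqrt{n\kappa}$. Theorem 3 is optimal in all of $n$, $q$, $\bar R$, $\lambda$ and $\varepsilon$ in the range of part (c).

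## 7 Related Work

**Table 1.** Oracle calls needed to reach accuracy $\varepsilon$ in (1) for $n\le\kappa$, omitting logarithms other than $\log|\mathcal Y|$. Here $d_i$ is the number of coordinates on which example $i$ depends.

| Algorithm | Oracle | Guarantee | Calls |
|---|---|---|---|
| 1-slack cutting plane (Joachims et al., 2009) | maximization | duality gap | $n\kappa$ |
| BCFW (Lacoste-Julien et al., 2013) | maximization | expected duality gap | $\kappa$ |
| Excessive gap (Zhang et al., 2011) | expectation | duality gap | $n\sqrt{\kappa\log\lvert\mathcal Y\rvert}$ |
| Smoothing with variance reduction (Pillutla et al., 2018) | expectation | expected primal error | $\sqrt{n\kappa\log\lvert\mathcal Y\rvert}$ |
| Decomposable cutting plane (Dong et al., 2022) | maximization | primal error | $\sum_id_i$ |
| **Theorem 2** | maximization | expected primal error | $\sqrt{n\kappa}+\Gamma$ |
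| **Theorem 3** (factored models) | maximization | expected primal error | $\sqrt{nq\bar\kappa}$ |

Several variants of BCFW save oracle calls in practice, by caching labelings or by sampling according to the block gaps (Shah et al., 2015; Osokin et al., 2016). The known linear rates for away and pairwise steps involve condition numbers of the polytopes. Pillutla et al. (2018) also smooth with a top-$K$ oracle, which is exact when the scores are sufficiently separated. Karmarkar et al. (2026) improve on smoothing for matrix games, using products with the full payoff matrix.

The closest work on finite sums is that of Dong et al. (2022). Their bound is logarithmic in $1/\varepsilon$, so it is better than ours at very high accuracy. It grows with the dimension of each example, and it counts a shared direction once per example.

For a single function, Rodomanov & Nesterov (2023) interpolate between the subgradient and ellipsoid methods. Srebro & Sridharan (2012) bound the oracle complexity from below by the fat-shattering dimension, and our Theorem 4 rests on the same idea of hiding signs. Bullins et al. (2026) prove an upper bound through the *sequential* fat-shattering dimension, in geometries more general than ours. For the Euclidean problem (1), Theorem 1 shows that the ordinary fat-shattering dimension suffices (see the end of Appendix D).

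We borrow several techniques. The vectors $\beta_i$ play the role of the dual variables in stochastic primal-dual and proximal methods (Zhang & Xiao, 2017; Defazio, 2016), and they are updated by online gradient ascent (Zinkevich, 2003). A martingale correction for a data-dependent comparator appears in Nemirovski et al. (2009). Gaussian comparators with log-determinant bounds are standard in the analysis of exponential weights (Kakade & Ng, 2004). The two outcomes of a call in Algorithm 3 resemble the serious and null steps of bundle methods. The new ingredient is Lemma C.1, which charges both the calls and the movement of a visit to a potential shared by all the examples.

## 8 Discussion

The number of decodings needed to train a structural SVM is governed by the widths of its feature set, and a block-coordinate method can pay this cost once for all examples. For factored models, maximization alone gives the accelerated rate.

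Some advantages of BCFW are lost. Our guarantee is on the primal error and does not include a duality gap certificate. Our constants are large, and the steps are far more expensive than a closed-form line-search. The integrals can be approximated by log-concave sampling (Lovász & Vempala, 2007), but we have not analyzed the resulting running time. Finally, we have not determined the optimal dependence on $n$ when $\Gamma$ is much smaller than $\sqrt{n\kappa}$.

## References

- Brascamp, H. and Lieb, E. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- Bullins, B., Guzmán, C., Martínez-Rubio, D., and Molina, M. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
- Defazio, A. A simple practical accelerated method for finite sums. *NIPS*, 2016.
- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.
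- Grünbaum, B. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.*, 1960.
- Joachims, T., Finley, T., and Yu, C.-N. Cutting-plane training of structural SVMs. *Machine Learning*, 2009.
- Kakade, S. and Ng, A. Online bounds for Bayesian algorithms. *NIPS*, 2004.
- Karmarkar, I., O'Carroll, L., and Sidford, A. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
- Lacoste-Julien, S., Jaggi, M., Schmidt, M., and Pletscher, P. Block-coordinate Frank-Wolfe optimization for structural SVMs. *ICML*, 2013.
- Levin, A. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.
- Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.
- Nemirovski, A., Juditsky, A., Lan, G., and Shapiro, A. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.
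- Newman, D. Location of the maximum on unimodal surfaces. *J. ACM*, 1965.
- Osokin, A., Alayrac, J.-B., Lukasewitz, I., Dokania, P., and Lacoste-Julien, S. Minding the gaps for block Frank-Wolfe optimization of structured SVMs. *ICML*, 2016.
- Pillutla, K., Roulet, V., Kakade, S., and Harchaoui, Z. A smoother way to train structured prediction models. *NeurIPS*, 2018.
- Prékopa, A. On logarithmic concave measures and functions. *Acta Sci. Math.*, 1973.
- Rodomanov, A. and Nesterov, Y. Subgradient ellipsoid method for nonsmooth convex problems. *Math. Program.*, 2023.
- Shah, N., Kolmogorov, V., and Lampert, C. A multi-plane block-coordinate Frank-Wolfe algorithm for training structural SVMs with a costly max-oracle. *CVPR*, 2015.
- Srebro, N. and Sridharan, K. On convex optimization, fat shattering and learning. Note, 2012.
- Taskar, B., Guestrin, C., and Koller, D. Max-margin Markov networks. *NIPS*, 2003.
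- Tsochantaridis, I., Joachims, T., Hofmann, T., and Altun, Y. Large margin methods for structured and interdependent output variables. *JMLR*, 2005.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NIPS*, 2016.
- Zhang, X., Saha, A., and Vishwanathan, S. V. N. Accelerated training of max-margin Markov networks with kernels. *ALT*, 2011.
- Zhang, Y. and Xiao, L. Stochastic primal-dual coordinate method for regularized empirical risk minimization. *JMLR*, 2017.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

---

# Supplementary Material

**Outline.** Appendix A computes the width constant of factored models and proves Lemmas 1 and 2. Appendix B analyzes the batch method. Appendix C proves the main Theorem 2, and Appendix D proves the lower bounds. In Appendices B and C, $k$ attains the minimum in (2) and $\rho:=\rho_k(\Psi)$, so that $k\le G$ and $\rho^2\le\lambda\varepsilon G$.

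## A The Width Constant and Gaussian Measures

**Lemma A.1.** *A $q$-factored model has $\Gamma\le2\sqrt{nq\bar\kappa}$.*

*Proof.* Let $r_{i,c}:=\max_b\|\psi_{i,c}(b)\|$, and ignore factors with $r_{i,c}=0$. Define

$$B:=\bar R\sum_{i,c,b}\frac{\psi_{i,c}(b)\psi_{i,c}(b)^T}{r_{i,c}},\qquad\text{so that}\quad\operatorname{tr}B\le nq\bar R^2 .$$

By Cauchy–Schwarz, for all $i$, $y$ and $v$,

$$\langle\psi_i(y),v\rangle^2\le\Big(\sum_cr_{i,c}\Big)\sum_c\frac{\langle\psi_{i,c}(y_c),v\rangle^2}{r_{i,c}}\le v^TBv .$$

If $v$ is a unit vector orthogonal to the top $k$ eigenvectors of $B$, then $v^TBv\le\operatorname{tr}B/(k+1)$. Hence $\rho_k(\Psi)^2\le nq\bar R^2/(k+1)$. Take $k=\lfloor\sqrt{nq\bar\kappa}\rfloor$. ∎

**Standard Facts.** Directly from the definition,

$$\Phi_\pi(f+g)=\Phi_\pi(f)+\Phi_{\pi[f]}(g).\tag{3}$$

The Gibbs variational principle states that

$$\Phi_\pi(f)\le\mathbb E_Qf+\mathrm{KL}(Q\|\pi),\quad\text{with equality for }Q=\pi[f].\tag{4}$$

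For a $\mu$-regular $\pi$, the inequality of Brascamp & Lieb (1976) gives

$$\operatorname{Var}_{v\sim\pi}\langle g,v\rangle\le\|g\|^2/\mu\quad\text{for all }g.\tag{5}$$

Linear tilts of $\pi$ are again $\mu$-regular. Integrating (5) twice therefore gives $\log\mathbb E_\pi e^{\langle g,v-\mathbb E_\pi v\rangle}\le\|g\|^2/(2\mu)$. Combining this with (4) and optimizing over $g$ yields

$$\mathrm{KL}(Q\|\pi)\ge\frac\mu2\|\mathbb E_Qv-\mathbb E_\pi v\|^2 .\tag{6}$$

*Proof of Lemma 1.* The function $(v,s)\mapsto\pi(v)\mathbf 1\{g(v)\ge s\}$ is log-concave. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $p(s):=\Pr_\pi(g\ge s)$ is log-concave. As for any survival function, $\Pr(p(g)\le x)\le x$ for $x\in[0,1]$. Jensen's inequality now gives

$$\log p(\mathbb Eg)\ge\mathbb E\log p(g)\ge\int_0^1\log x\,dx=-1 .$$

So $g\ge1$ with probability at least $1/e$, and $\mathbb Ee^{-g_+}\le1-e^{-1}(1-e^{-1})<e^{-1/4}$. ∎

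*Proof of Lemma 2.* Let $W:=\nu^{-1}\sum_tg_tg_t^T$, $\ \Sigma:=\mu^{-1}(I+W)^{-1}$ and $Q:=\mathcal N(w^*,\Sigma)$. Since $\Sigma^{-1}\succeq g_tg_t^T/\sigma^2$, we have $g_t^T\Sigma g_t\le\sigma^2$. The expected positive part is thus at most $\sigma/\sqrt{2\pi}\le\sigma/2$. Since $\mu\Sigma\preceq I$, the formula for the relative entropy of two Gaussians gives

$$\mathrm{KL}\le\frac\mu2\|w_0-w^*\|^2+\frac12\log\det(I+W).$$

Let $V$ be the subspace, of dimension $k'\le k$. By Fischer's inequality, $\det(I+W)$ is at most the product of the determinants of its diagonal blocks on $V^\perp$ and $V$. The first is at most $e^{T\rho^2/\nu}\le e^{T/32}$. If $k'\ge1$, the arithmetic-geometric mean inequality bounds the second by

$$\Big(1+\frac{TR^2}{k'\nu}\Big)^{k'}\le\Big(1+\frac{32R^2}\nu\Big)^{k'}\Big(1+\frac T{32k'}\Big)^{k'}\le\Big(1+\frac{32R^2}\nu\Big)^ke^{T/32}.\qquad∎$$

## B Analysis of the Batch Algorithm

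*Proof of Theorem 1.* Assume $P(w_0)-P^*\le2\varepsilon_j$, so that $\|w_0-w^*\|^2\le4\varepsilon_j/\lambda$. Suppose, for a contradiction, that $P(w_t)>P^*+\varepsilon_j$ for all $t\in[N]$. By Lemma 1 and (3),

$$\Phi_{\pi_0}\Big(\sum_tf_t\Big)\ge N/4 .$$

The vector $\lambda w_t-\bar\psi_t$ is a subgradient of $P$ at $w_t$. With $z_t:=w_t-w^*\ne0$, strong convexity gives

$$\varepsilon_j+\langle\lambda w_t-\bar\psi_t,w^*-w_t\rangle\le-\frac\lambda2\|z_t\|^2 .$$

Write $g_t:=\lambda w^*-\bar\psi_t$ and $\xi:=v-w^*$. Then

$$\varepsilon_jf_t(v)\le\Big(\langle g_t,\xi\rangle+\lambda\langle z_t,\xi\rangle-\frac\lambda2\|z_t\|^2\Big)_+\le\langle g_t,\xi\rangle_++\frac\lambda2\frac{\langle z_t,\xi\rangle^2}{\|z_t\|^2}.$$

Optimality of $w^*$ implies $\lambda w^*\in\operatorname{conv}\Psi$. So each $g_t$ has norm at most $2R$ and lies within $2\rho$ of the subspace in (2). Apply Lemma 2 with $\sigma:=\varepsilon_j/8$, for which $\nu=128\lambda\varepsilon_jG\ge32(2\rho)^2$. We obtain

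$$\mathbb E_Qf_t\le\frac1{16}+\frac{\lambda}{2\mu\varepsilon_j}\le\frac3{32}.$$

Hence (4) gives

$$\frac N4\le\frac{3N}{32}+2^{14}G+\frac G2\log(1+\kappa)+\frac N{32}.$$

Thus $N\le2^{17}G+4\Lambda G$, which contradicts the choice of $N$ because $\Lambda>2$. So every epoch succeeds, and there are $JN=O(G\log^2\kappa)$ iterations in total. ∎

## C Analysis of the Block-Coordinate Algorithm

Since $\varepsilon_j\ge\varepsilon$ and $N\ge2^{18}\Lambda G$, the parameters of every epoch satisfy

$$\mu\ge\eta\lambda,\qquad\eta a=\frac\mu4,\qquad\frac{4\eta^2R^2}\mu\le\frac{128\Lambda\kappa}N\le\kappa,\qquad\frac\mu{256\eta^2}=\frac{\lambda\varepsilon_jN}{2^{13}\Lambda}\ge32\lambda\varepsilon G .\tag{7}$$

All measures in Algorithms 2 and 3 are $\mu$-regular.

### C.1 The Progress of One Visit

**Lemma C.1.** *Let $\pi$ be $\mu$-regular with mean $w$, and let $\|\beta\|\le R$. Then $\mathrm{Visit}(\pi,i,\beta)$ stops after a finite number $c$ of oracle calls, and its output satisfies*

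$$\Phi_\pi(\eta m)\ \ge\ \eta\big(H_i(u)-\langle\beta,u\rangle-\delta\big)+\frac c8+\frac\mu4\|u-w\|^2-\Lambda .$$

*Proof.* We follow the potential

$$S:=\Phi_\pi(\theta m)-\theta U=\theta(E_\theta-U)+\mathrm{KL}(\pi[\theta m]\,\|\,\pi),\tag{8}$$

where the second expression comes from (4). Initially $S=0$.

*Raising $\theta$.* While $m$ and $U$ are fixed, $dS/d\theta=E_\theta-U$ and $dE_\theta/d\theta=-\operatorname{Var}_{\pi[\theta m]}m$. Let $\theta_0:=\sqrt\mu/(2R)$.

Before the second call, $m$ is affine with slope of norm at most $2R$, and $E_0=U$. So (5) gives $U-E_\theta\le\theta/\theta_0^2$. Hence no second call occurs while $\theta\le\theta_0$, and $S$ falls by at most $1/2$ in this range. Afterwards, $dS/d\theta\ge-2/\theta$ whenever $\theta$ is being raised.

By (7), $(\eta/\theta_0)^2\le\kappa$. All decreases of $S$ caused by raising $\theta$ therefore sum to at most $\frac12+\log\kappa=\Lambda-\frac32$.

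*Calls after the first.* Let $h$ be the new cut, and let $m':=\max\{m,h\}$. By (3), replacing $m$ by $m'$ raises $S$ by $\Phi_{\pi[\theta m]}\big(\theta(h-m)_+\big)\ge0$. There are two cases.

1. Suppose $m'(z)>E+1/\theta$. Jensen's inequality gives $m(z)\le E$, so $h(z)>E+1/\theta$. The concave function $\theta(h-m)$ then has mean $\theta(h(z)-E)>1$ under $\pi[\theta m]$. By Lemma 1, $S$ rises by at least $1/4$.

2. Suppose $m'(z)\le E+1/\theta$. Replacing $U$ by $m'(z)$ raises $S$ by at least $\theta(U-E)-1\ge1$. By (8) and (6), the new value of $S$ is also at least
$$\mathrm{KL}(\pi[\theta m]\,\|\,\pi)-1\ge\frac\mu2\|z-w\|^2-1 .$$

*Termination.* Only finitely many calls return a labeling that is new in this visit. Any other call leaves $m$ unchanged and sets $U=m(z)\le E$. Before the next call, $E_\theta$ must then fall by at least $2/\eta$. For fixed $m$, the function $E_\theta$ is nonincreasing and bounded on $[0,\eta]$, so this happens only finitely often.

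*Conclusion.* Counting calls shows that the final potential satisfies

$$S\ge\frac{c-1}4-\Lambda+\frac32\ge\frac c4-\Lambda .$$

Considering the last time that $u$ was set shows that $S\ge\frac\mu2\|u-w\|^2-\Lambda$. This also holds if $u=w$ was never changed. Now average the two bounds. Finally, $U\ge H_i(u)-\langle\beta,u\rangle-\delta$, because $U$ is at least the value at $u$ of the cut obtained at $u$. ∎

### C.2 Summing over the Visits

Fix an epoch and condition on its starting point $w_0$. Let $\beta_i^t$ and $\bar\beta^t$ be the values at the start of iteration $t$. These values and $w_t$ are determined by $i_1,\dots,i_{t-1}$. Let $c_t$ be the number of calls in visit $t$, and define

$$T:=\sum_tc_t,\qquad\Delta_t:=w_t-u_t,\qquad D:=\sum_t\|\Delta_t\|^2,$$

$$A:=\sum_t\big(r(w_t)+H_{i_t}(u_t)+\langle\beta^t_{i_t},\Delta_t\rangle\big).$$

There are finitely many index sequences, so all expectations below are finite.

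**Lemma C.2.**

$$\mathbb E\Big[\eta A+\frac T{16}+\frac\mu4D\Big]\le\eta NP^*+\frac\mu2\|w_0-w^*\|^2+N(\Lambda+\eta\delta)+\frac{k\Lambda}2 .$$

*Proof.* We bound $\Phi:=\Phi_{\pi_0}\big(\eta\sum_t(\ell_t+m_t)\big)$ from both sides, for each fixed index sequence.

For the lower bound, (4), (6) and $\mu\ge\eta\lambda$ give

$$\Phi_{\pi_{t-1}}(\eta\ell_t)\ge\eta\ell_t(w_t)+\frac\mu2\|w_t-x_t\|^2\ge\eta\big(r(w_t)+\langle\bar\beta^t,w_t\rangle\big).$$

Add the bound of Lemma C.1 for $\pi_t'$, and sum over $t$ using (3):

$$\Phi\ge\eta A+\eta\sum_t\langle\bar\beta^t-\beta^t_{i_t},w_t\rangle+\frac T8+\frac\mu4D-N(\Lambda+\eta\delta).\tag{9}$$

For the upper bound, apply Lemma 2 to the $T$ returned feature vectors, with $\sigma:=1/(16\eta)$. By (7), $\nu\ge32\rho^2$ and $32R^2/\nu\le\kappa$. Since $\ell_t$ is affine,

$$\mathbb E_Q\ell_t=\ell_t(w^*)\le r(w^*)+\langle\bar\beta^t,w^*\rangle .$$

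Summing over the $c_t$ features $\psi$ returned in visit $t$, we also have

$$m_t(v)\le H_{i_t}(w^*)-\langle\beta^t_{i_t},v\rangle+\sum_\psi\langle\psi,w^*-v\rangle_+ .$$

Hence $\mathbb E_Qm_t\le H_{i_t}(w^*)-\langle\beta^t_{i_t},w^*\rangle+c_t/(32\eta)$. Now (4) yields

$$\Phi\le\eta\sum_t\Big(r(w^*)+H_{i_t}(w^*)+\langle\bar\beta^t-\beta^t_{i_t},w^*\rangle\Big)+\frac T{16}+\frac\mu2\|w_0-w^*\|^2+\frac{k\Lambda}2 .\tag{10}$$

Although $Q$ depends on the whole run, it no longer appears in (9) or (10). Conditionally on the past, $\bar\beta^t-\beta^t_{i_t}$ has mean zero, and $r(w^*)+H_{i_t}(w^*)$ has mean $P^*$. Combine the two inequalities and take expectations. ∎

### C.3 From the Visited Points to a Single Solution

Lemma C.2 evaluates each example at a point chosen for that example. The next lemma passes to the common point $\bar w$.

**Lemma C.3.** $\quad N\,\mathbb E[P(\bar w)]\le\mathbb E[A+aD]+nR^2/a$.

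*Proof.* Let $u_{t,i}$ be the point that $\mathrm{Visit}(\pi_t',i,\beta_i^t)$ would return, and let $\Delta_{t,i}:=w_t-u_{t,i}$. These points are used only in the analysis. They are determined by $i_1,\dots,i_{t-1}$, and $u_t=u_{t,i_t}$.

Choose subgradients $g_i\in\partial H_i(\bar w)$, so that $\|g_i\|\le R$. Then $H_i(\bar w)\le H_i(u_{t,i})+\langle g_i,\bar w-u_{t,i}\rangle$. Sum over $t$, use $N\bar w=\sum_tw_t$, and average over $i$:

$$\frac Nn\sum_iH_i(\bar w)\le\frac1n\sum_{t,i}H_i(u_{t,i})+\sum_t\langle g_{i_t},\Delta_t\rangle-\sum_i\langle g_i,M_i\rangle,\tag{11}$$

where $M_i:=\sum_t\big(\mathbf 1\{i_t=i\}-\frac1n\big)\Delta_{t,i}$. We bound the three terms in turn.

The first term has expectation $\mathbb E\sum_tH_{i_t}(u_t)$.

For the second term, projection onto the ball does not increase the distance to $g_i$. So, for $i=i_t$,

$$\langle g_i-\beta_i^t,\Delta_t\rangle\le\frac{\|g_i-\beta_i^t\|^2-\|g_i-\beta_i^{t+1}\|^2}{2a}+\frac a2\|\Delta_t\|^2 .$$

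This telescopes separately for each $i$, giving

$$\sum_t\langle g_{i_t},\Delta_t\rangle\le\sum_t\langle\beta^t_{i_t},\Delta_t\rangle+\frac{nR^2}{2a}+\frac a2D .$$

For the third term, $-\langle g_i,M_i\rangle\le\frac{R^2}{2a}+\frac a2\|M_i\|^2$, however $g_i$ depends on the run. Each $M_i$ is a sum of martingale differences, so

$$\sum_i\mathbb E\|M_i\|^2\le\sum_{t,i}\frac1n\,\mathbb E\|\Delta_{t,i}\|^2=\mathbb E D .$$

Insert the three bounds in (11), and add $Nr(\bar w)\le\sum_tr(w_t)$. ∎

### C.4 Proof of Theorem 2

Multiply Lemma C.3 by $\eta$ and apply Lemma C.2. The terms in $D$ cancel, because $\eta a=\mu/4$. Dividing by $\eta N$ gives

$$\mathbb E[P(\bar w)]-P^*+\frac{\mathbb E T}{16\eta N}\le\frac\lambda8\|w_0-w^*\|^2+\frac{16nR^2}{\lambda N^2}+\frac\Lambda\eta+\delta+\frac{k\Lambda}{2\eta N}.$$

By strong convexity, the first term on the right is at most $(P(w_0)-P^*)/4$. Each of the other four is at most $\varepsilon_j/8$, because $N\ge12\sqrt{n\kappa}$, $\ \eta=8\Lambda/\varepsilon_j$, $\ \delta\le\varepsilon/8$ and $k\le N$.

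Now average over $w_0$, assuming inductively that $\mathbb E[P(w_0)]-P^*\le2\varepsilon_j$. We obtain

$$\big(\mathbb E[P(\bar w)]-P^*\big)+\frac{\varepsilon_j}{128\Lambda N}\,\mathbb E T\le\varepsilon_j .$$

Both terms on the left are nonnegative. So the epoch reaches expected error at most $\varepsilon_j$, and it makes at most $128\Lambda N$ calls in expectation. The $J=O(\log\kappa)$ epochs together make $O(\sqrt{n\kappa}\log^2\kappa+G\log^3\kappa)$ calls in expectation. ∎

## D Proofs of the Lower Bounds

**The Hard Problems.** Let $\psi_1,\dots,\psi_M$ be vectors, each at distance at least $\rho$ from the span of the others. Let the sets $I_1,\dots,I_n$ either all equal $[M]$, or partition $[M]$ into equal parts. Given signs $s\in\{\pm1\}^M$, example $i$ has the following labelings:

- its observed labeling, with feature $0$ and loss $0$;
- for each $l\in I_i$, a labeling with feature $s_l\psi_l$ and loss $16\varepsilon$.

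The oracle breaks ties in a fixed order of the indices.

**Lemma D.1.** *If $\rho^2\ge64M\lambda\varepsilon$, then this family requires $M/4$ calls.*

*Proof.* Draw $s$ uniformly at random. The distance condition gives vectors $v_l$ with $\langle v_l,\psi_{l'}\rangle=\mathbf 1\{l=l'\}$ and $\|v_l\|\le1/\rho$. Every $H_i$ vanishes at $16\varepsilon\sum_ls_lv_l$, so

$$\mathbb E P^*\le\frac\lambda2(16\varepsilon)^2\frac M{\rho^2}\le2\varepsilon .$$

Suppose that an algorithm makes at most $M/4$ calls in expectation and outputs $w$. Let $p_l$ be the probability that the oracle ever returns labeling $l$. Then $\sum_lp_l\le M/4$.

Let $w^{(l)}$ be the output under the same random seed when labeling $l$ is deleted from all examples, with $w^{(l)}:=0$ if that run does not halt. Then $w^{(l)}$ is independent of $s_l$, and $w=w^{(l)}$ unless $l$ is returned. Hence

$$\Pr\big(s_l\langle w,\psi_l\rangle\le0\big)\ge\tfrac12-p_l .$$

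On this event, $H_i(w)\ge16\varepsilon$ for every $i$ with $l\in I_i$. Also, $H_i\ge0$ always. Averaging over $l\in I_i$ and then over $i$ gives $\mathbb EP(w)\ge16\varepsilon(\frac12-\frac14)=4\varepsilon$. The expected error is thus at least $2\varepsilon$. ∎

*Proof of Theorem 4.* (a) Let $m$ be the largest positive integer with $\rho_{m-1}(\Psi)^2\ge64m\lambda\varepsilon$, or $0$ if there is none. Then $\rho_m(\Psi)^2<64(m+1)\lambda\varepsilon$, so $\Gamma<65m+64$. If $m=0$, there is nothing to prove.

Otherwise, choose $\psi_1,\dots,\psi_m\in\Psi$ spanning a parallelepiped of maximum $m$-dimensional volume. This volume is positive. Any $m-1$ of the vectors span a subspace from which some element of $\Psi$ has distance at least $\rho_{m-1}(\Psi)$. By maximality, the remaining vector is at least as far from that subspace. Lemma D.1, with every $I_i=[m]$, gives the bound $m/4>(\Gamma-64)/260$.

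(b) Make the same selection with $n\lambda$ in place of $\lambda$, and give each example its own orthogonal copy of the $m$ vectors. Lemma D.1 applies with $M=nm$.

(c) Let $h:=\lfloor(q-1)/2\rfloor$, so that $q/4\le h\le q/2$. Let $F$ be the largest power of two with $F^2\le\bar\kappa/(64nh)$; the assumption ensures $F\ge1$. Each example has $F$ factors with states $0,\pm1,\dots,\pm h$. For orthonormal vectors $e_{i,c,b}$, set

$$\psi_{i,c}(0):=0,\qquad\psi_{i,c}(\pm b):=\pm\frac{\bar R}F\,e_{i,c,b}.$$

The observed labeling is all zeros. Let $W$ be an $F\times F$ Hadamard matrix. For each $b\in[h]$ and $l\in[F]$, example $i$ also allows the labeling $y_c=s_{i,b,l}W_{lc}\,b$, where $s_{i,b,l}$ is a hidden sign. Each of these labelings differs from the observed one in every position, so the loss $16\varepsilon$ is a multiple of the Hamming distance.

Their $M=nhF$ feature vectors are orthogonal, with squared norm $\bar R^2/F\ge64M\lambda\varepsilon$. Since $F>\sqrt{\bar\kappa/(nh)}/16$, Lemma D.1 gives the bound $M/4\ge\sqrt{nq\bar\kappa}/128$. ∎

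**Relation to Fat-Shattering.** In part (a), Markov's inequality shows that at least half of the sign patterns satisfy $\|\sum_ls_lv_l\|^2\le1/(32\lambda\varepsilon)$. Each such pattern is realized by a unit vector with margin at least $\sqrt{\lambda\varepsilon}$. By the Sauer–Shelah lemma, any $2^{m-1}$ patterns on $m$ points shatter $\lfloor m/2\rfloor$ of the points. Hence $\Gamma=O(1+\mathrm{fat})$, where $\mathrm{fat}$ is the size of the largest subset of $\Psi$ that the unit ball shatters with margin $\sqrt{\lambda\varepsilon}$.
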